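# Norm-Independent Convergence of Derivative-Free Methods without Memory: 2m + 1 Function Values in Dimension m ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton's method commutes with affine changes of variables, and its convergence criteria hold in all norms at once. We determine how many function values a derivative-free method needs in order to share these properties. We consider deterministic methods without memory, in exact arithmetic, for $m\ge2$ real equations. They are told neither the norm nor any bound on the Jacobian. We construct an affine invariant method with $2m+1$ values per step that converges Q-quadratically near every simple zero of a map with Lipschitz Jacobian. Its semi-local and local criteria hold in every norm and tend to Newton's as a step parameter tends to zero. The count is optimal. No method with $2m$ values halves the error, in every norm, on a ball whose radius depends only on the usual constants. No affine invariant method with $2m$ values has a superlinear one-step error at all simple zeros of $C^\infty$ maps. Both negative results hold for any number of values if the nodes are formed with fixed coefficients.

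**Keywords:** derivative-free method; Steffensen's method; affine invariance; semi-local convergence; local convergence; vector extrapolation; lower bound

**MSC:** 65H10; 65J15; 65B05; 65Y20

## 1. Introduction

We wish to approximate a simple zero $x_*$ of
$$F(x)=0,\tag{1}$$
where $F:\Omega\subseteq X\to X$ and $X=\mathbb R^m$ carries an arbitrary norm. Newton's method is
$$x_{n+1}=N_F(x_n),\qquad N_F(x)=x-F'(x)^{-1}F(x).\tag{2}$$
Regmi, Argyros, Shakhno and Yarmola [1] study its derivative-free relatives
$$x_{n+1}=x_n-[ax_n+bx_{n-1}+cF(x_n),\ dx_n+px_{n-1}+qF(x_n);F]^{-1}F(x_n),\tag{3}$$
where $[\cdot,\cdot;F]$ is a divided difference. Their aim is a single set of convergence criteria, valid in any Banach space.

**Motivation.** Method (2) uses neither a basis nor a norm, so one may verify Kantorovich's conditions in whichever norm suits the problem [2,3]. The two nodes in (3) are also formed without a basis or a norm. The divided difference is the obstacle. Its integral form needs $F'$. Its coordinatewise form [4] needs only values, but its constants depend on how the basis is placed relative to the norm. Can a method that uses only values have a convergence criterion that is the same in every norm?

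For $m=1$, Steffensen's method does. Its classical affine invariant extension is Henrici's method [5], with $m+1$ values per step. That method is quadratic under a general position assumption [2,6], but it can have poles arbitrarily close to $x_*$ (Section 6). The quadratic convergence results for cycled vector extrapolation also rest on nondegeneracy or boundedness assumptions [7–9]. Finite-difference Newton–Krylov methods [10] use an inner product. Candela [11] treats the scale dependence of Steffensen's method by rescaling the equation.

**Novelty.** We answer the question for deterministic methods without memory that receive no bounds on $F'$. For $m\ge2$, the least number of values per step is exactly $2m+1$, against $m+1$ when the norm is known. The same number is needed by an affine invariant method with superlinear one-step error at every simple zero of every $C^\infty$ map.

If the nodes have fixed coefficients, as the two nodes in (3) do, no number of values suffices. In particular, no affine invariant extrapolation of a fixed number of Picard iterates extends the unconditional convergence of the Aitken–Steffensen process to $m\ge2$. To our knowledge, both the positive and the negative results are new.

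The construction uses an annihilating polynomial, as does minimal polynomial extrapolation [12], together with the difference quotients of [10]. The new step is to combine two such polynomials, the first of which sets the step size for the second. The lower bound is an adversary argument in the tradition of [13,14]. Such arguments have recently settled the Kung–Traub conjecture [15] and a version for systems [16]. Those results bound the order and do not concern invariance.

Section 2 gives the method and its majorizing sequence. Sections 3 and 4 treat semi-local and local convergence. Section 5 proves the main result, Theorem 3. Examples and conclusions are in Sections 6 and 7.

## 2. The Method and Its Majorizing Sequence

Open and closed balls are written $U(x,r)$ and $U[x,r]$. For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients.

A *probe* at $x$ with step $t>0$ computes
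$$v_0=F(x),\qquad v_{i+1}=\frac{F(x+tv_i)-F(x)}{t},\quad i=0,\dots,m-1.\tag{4}$$
These $m+1$ vectors are linearly dependent. Let $P_t(\lambda)=\sum p_i\lambda^i$ be the monic polynomial of least degree with $\sum p_iv_i=0$.

Fix $c>0$. One step from $x$ is as follows.

1. Probe with $t=c$. Divide $P_c$ by its lowest nonzero term to obtain a polynomial $R$ with $R(0)=1$. Set $\rho=1/(2\|R\|_1)\le1/2$.
2. Probe with $t=c\rho^{m+1}$, obtaining $v_0,\dots,v_m$ and $P=P_t$. Let $h_0,\dots,h_m$ be the first Taylor coefficients of $P/R$ at $0$. Let $s$ be the least index maximizing $|h_i|\rho^i$.
3. Set
$$Q(\lambda)=\frac{P(\lambda)-R(\lambda)\sum_{i<s}h_i\lambda^i}{h_s\lambda^s}=1+\sum_{i=1}^mq_i\lambda^i,\qquad \Psi_F(x)=x+\sum_{i=1}^mq_iv_{i-1}.$$

The nonzero polynomial $P$ is the part of $R\sum_{i\le m}h_i\lambda^i$ of degree at most $m$. Hence $h_s\ne0$, and $Q$ has the stated form. The iteration is
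$$x_{n+1}=\Psi_F(x_n).\tag{5}$$

A step uses at most $2m+1$ values and finitely many arithmetic operations and comparisons. It is *affine invariant*: if $B$ is invertible and $\tilde F(Bx+b)=BF(x)$, then
$$\Psi_{\tilde F}(Bx+b)=B\Psi_F(x)+b.\tag{6}$$
Indeed, the vectors (4) are multiplied by $B$ and the polynomials do not change.

**Lemma 1.** *Let $J=F'(x)$ satisfy $\|J\|,\|J^{-1}\|\le K$. Put $\varepsilon=\|F(x)\|$ and $\tau=c(2K)^m\varepsilon$. Suppose that $\ell\tau\le1$ and*
$$\|F(x+h)-F(x)-Jh\|\le\ell\|h\|^2\quad\text{for }\|h\|\le\tau.$$
*Then all nodes lie in $U[x,\tau]$, and*
$$\|\Psi_F(x)-N_F(x)\|\le2^{2m+1}K^{4m+1}c\,\ell\,\varepsilon^2.\tag{7}$$

**Proof.** Note that $K\ge1$. In a probe with $t\le c$, induction gives $\|v_i\|\le(2K)^i\varepsilon$ and $\|v_{i+1}-Jv_i\|\le\ell t\|v_i\|^2\le\|v_i\|$. Thus the nodes lie in $U[x,\tau]$. Summing the errors gives
$$\|v_i-J^iv_0\|\le\frac tc\,\Delta\quad(0\le i\le m),\qquad \Delta=\tfrac13(2K)^{2m}c\,\ell\varepsilon^2.\tag{8}$$
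The polynomial $P_c$ is a multiple of $\lambda^jR$ for some $j\le m$. Applying (8) to the first probe, we obtain
$$\|R(J)v_0\|\le K^m\|R\|_1\Delta.$$

The choice of $s$ gives $|h_i/h_s|\le\rho^{s-i}$. Consequently
$$\sum_{i<s}\Big|\frac{h_i}{h_s}\Big|\le2\rho,\qquad \frac{\|P\|_1}{|h_s|}\le2\rho^{-m}\|R\|_1=\rho^{-m-1},\qquad \|Q\|_1\le2\rho^{-m-1}.$$
Applying (8) to the second probe, we obtain $\|P(J)v_0\|\le|h_s|\Delta$. Therefore the vector
$$Q(J)v_0=\frac1{h_s}J^{-s}P(J)v_0-\sum_{i<s}\frac{h_i}{h_s}J^{i-s}R(J)v_0\tag{9}$$
has norm at most $2K^{2m}\Delta$. Finally,
$$\Psi_F(x)-N_F(x)=J^{-1}Q(J)v_0+\sum_{i=1}^mq_i\,(v_{i-1}-J^{i-1}v_0).$$
The last sum has norm at most $2\Delta$. The total is at most $4K^{2m+1}\Delta$, which gives (7). □

Call $F$ *$(M,L)$-regular at $\bar x$* if it is differentiable on $U(\bar x,1/L)\subseteq\Omega$ and $T=F'(\bar x)$ satisfies
$$\|T\|,\ \|T^{-1}\|\le M,\qquad \|T^{-1}(F'(x)-F'(y))\|\le L\|x-y\|\quad\text{on }U(\bar x,1/L).$$
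For $0<\sigma<1$, define
$$\omega=c\,(4M/\sigma)^{4m+4}.\tag{10}$$

**Lemma 2.** *Let $F$ be $(M,L)$-regular at $\bar x$. Suppose that $L\|x-\bar x\|\le1-\sigma$ and that $f=\|T^{-1}F(x)\|$ satisfies $\omega Lf\le1$. Then $\Psi_F(x)$ is defined and $\|\Psi_F(x)-N_F(x)\|\le\omega Lf^2$.*

**Proof.** By the Banach lemma, we may take $K=2M/\sigma$ and $\ell=ML/2$ in Lemma 1. Then $\omega=c(2K)^{4m+4}$ and $\varepsilon\le Mf$, so
$$L\tau\le M(2K)^{-3m-4}\le\sigma^2/(16M).$$
Hence $U[x,\tau]\subset U(\bar x,1/L)$ and $\ell\tau\le1$. The right side of (7) is at most $2^{2m}K^{4m+4}cLf^2\le\omega Lf^2$. □

Given $\eta\ge0$, put $\hat\eta=(1+\omega)\eta$ and $\hat L=(1+\omega)(1+4\omega)L$. Define
$$t_0=0,\qquad t_1=\hat\eta,\qquad t_{n+2}=t_{n+1}+\frac{\hat L(t_{n+1}-t_n)^2}{2(1-\hat Lt_{n+1})}.\tag{11}$$
This is Kantorovich's sequence, obtained by applying Newton's method to $\hat Lt^2/2-t+\hat\eta$ [2]. If $2\hat L\hat\eta\le1-\sigma^2$, it is nondecreasing and converges quadratically to
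$$t_*=\frac{1-\sqrt{1-2\hat L\hat\eta}}{\hat L}\le\frac{1-\sigma}{\hat L}.$$

## 3. Semi-Local Convergence

The following conditions (R) may hold in any norm.

(R₁) $F$ is $(M,L)$-regular at $x_0$.

(R₂) $\|F'(x_0)^{-1}F(x_0)\|\le\eta$.

(R₃) $2(1+\omega)^2(1+4\omega)L\eta\le1-\sigma^2$ for some $\sigma\in(0,1)$, with $\omega$ given by (10).

**Theorem 1.** *Under conditions (R), iteration (5) is well defined, stays in $U[x_0,t_*]$ and converges to a solution $x_*$ of (1). Moreover, $\|x_n-x_*\|\le t_*-t_n$.*

**Proof.** Put $T=F'(x_0)$, $f_n=\|T^{-1}F(x_n)\|$ and $d_n=t_{n+1}-t_n$. We prove by induction that
$$\|x_n-x_0\|\le t_n,\qquad(1+\omega)f_n\le(1-\hat Lt_n)d_n.\tag{12}$$
For $n=0$, this follows from (R₂). Assume (12) for $n$. Then $f_n\le d_n\le1/\hat L$, so $Lf_n\le1$ and $\omega Lf_n\le1$. Lemma 2 gives
$$\|x_{n+1}-x_n\|\le\frac{f_n}{1-Lt_n}+\omega Lf_n^2\le\frac{(1+\omega)f_n}{1-\hat Lt_n}\le d_n.$$
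Next,
$$F(x_{n+1})=\big(F(x_{n+1})-F(x_n)-F'(x_n)(x_{n+1}-x_n)\big)+F'(x_n)\big(x_{n+1}-N_F(x_n)\big).$$
Since $\|T^{-1}F'(x_n)\|\le2$, we get $f_{n+1}\le(\tfrac12+2\omega)Ld_n^2$. By (11), this proves (12) for $n+1$.

Thus $\{x_n\}$ is a Cauchy sequence with the stated error bound. Its limit solves (1) because $f_n\to0$. □

**Remark 1.** If $2L\eta<1$, then (R₃) holds for all sufficiently small $c$. The threshold for $c$ depends on $m$, $M$ and $L\eta$, but not on the norm.

## 4. Local Convergence

The conditions (C) may again hold in any norm.

(C₁) $F(x_*)=0$.

(C₂) $F$ is $(M,L)$-regular at $x_*$.

**Theorem 2.** *Assume conditions (C), let $c>0$ be arbitrary, and put*
$$\omega=c(12M)^{4m+4},\qquad r_*=\frac2{3(1+2\omega)L}.$$
*For every $x_0\in U(x_*,r_*)$, iteration (5) is well defined and converges to $x_*$, with*
$$\|x_{n+1}-x_*\|\le\|x_n-x_*\|^2/r_*.$$

**Proof.** Let $\delta=\|x-x_*\|<r_*$. Then $L\delta<2/3$, and $f=\|F'(x_*)^{-1}F(x)\|\le3\delta/2$ satisfies $\omega Lf\le1$. Combine Lemma 2, for $\sigma=1/3$, with the usual estimate for a Newton step:
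$$\|\Psi_F(x)-x_*\|\le\frac{L\delta^2}{2(1-L\delta)}+3\omega L\delta^2\le\frac{\delta^2}{r_*}.$$
The result follows by induction. □

As $c\to0$, the radius tends to $2/(3L)$, the sharp radius for Newton's method [17].

## 5. The Minimal Number of Function Values

An *$N$-value method* is a deterministic rule of the following kind. Given $x\in X$, it selects at most $N$ distinct nodes $z_1,z_2,\dots$, receives the values $w_i=F(z_i)$, and returns a point $\Psi_F(x)$. The nodes, the decision to stop and the output may be arbitrary functions of $x$ and of the values already received. No continuity or measurability is assumed. In this section, $\Psi$ denotes any such method.

The method has *fixed coefficients* if its nodes are
$$z_j=x+\sum_{i<j}\alpha_{ji}w_i,\qquad j=1,\dots,N,$$
with constants $\alpha_{ji}$; coinciding nodes are evaluated once. The output is still unrestricted. This class contains every extrapolation formula applied to $x,\Phi(x),\dots,\Phi^N(x)$, where $\Phi=I+F$.

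We consider two properties.

**(A)** The method satisfies (6), and $\|\Psi_F(x)-x_*\|=o(\|x-x_*\|)$ as $x\to x_*$ at every simple zero of every $F\in C^\infty(X,X)$.

**(B)** For all $M,L$ there is $r>0$ such that, in every norm on $X$ and for every $F\in C^\infty(X,X)$ satisfying (C),
$$\|\Psi_F(x)-x_*\|\le\tfrac12\|x-x_*\|\quad\text{for }x\in U(x_*,r).$$

Property (A) asks for no uniformity, and property (B) asks for no invariance.

We shall supply values that can be read in two ways. One reading forces a very long step, and the other forbids it.

From now on, $m\ge2$, the method starts at $0$, and $|\cdot|$ is the Euclidean norm. A *record* is a list of pairs $(z_i,w_i)$ produced by the method. It is *complete* if the method then stops, in which case it determines the output $x^+$.

Let $1\le\nu<m$ and $0<\mu\le1$. Let $\mathbf e$ be the first unit vector of $\mathbb R^\nu$, and put $y_*=-\mathbf e/\mu$. A *model of type $(\nu,\mu)$* for a record consists of a linear map $\pi:X\to\mathbb R^\nu$ and a smooth map
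$$g(y)=\mathbf e+\mu y+E(y)$$
of $\mathbb R^\nu$ into itself such that:

- the points $y_i=\pi z_i$ are distinct and differ from $y_*$;
- $\pi w_i=g(y_i)$ for all $i$;
- the *deviation* $E$ vanishes near $y_*$.

Let $\|E\|_k$ be the largest norm of a derivative of $E$, of order between $0$ and $k$, on $|y-y_*|\le k$. The model is *$k$-fine* if $\|E\|_k<1/k$.

**Lemma 3.** *Let $(\pi,g)$ be a model of a record. Every $\pi'$ near $\pi$ belongs to a model $(\pi',g')$ of the same record, where $g'-g$ and each of its derivatives tend uniformly to zero as $\pi'\to\pi$.*

**Proof.** Choose smooth cutoffs $\chi_i$ equal to $1$ near $y_i$, with disjoint compact supports that avoid $y_*$. Put
$$g'=g+\sum_i\chi_i\cdot\big(\pi'w_i-g(\pi'z_i)\big).\qquad\square$$

**Lemma 4.** *Suppose that (A) or (B) holds. For each type $(\nu,\mu)$ there is $k$ with the following property: if a complete record has a $k$-fine model with $\pi$ surjective, then*
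$$|\pi x^+-y_*|\le|y_*|/2.\tag{13}$$

**Proof.** Suppose that for every $k$ some record and $k$-fine model violate (13).

Extend $\pi$ to an isomorphism $(\pi,\psi):X\to\mathbb R^\nu\times\mathbb R^{m-\nu}$. Choose a smooth $E^\perp$, vanishing near $y_*$, with $E^\perp(y_i)=\psi w_i-\mu\psi z_i$. After multiplying $\psi$ and $E^\perp$ by a small number, the map
$$W(y)=(E,E^\perp)(y+y_*)$$
has all derivatives of order at most $k$ bounded by $1/k$ on $|y|\le k$. It vanishes near $0$.

For $\theta>0$, put
$$A_\theta z=\theta(\pi z-y_*,\psi z),\qquad F_\theta(y,y')=\mu(y,y')+\theta W(y/\theta).$$
Then $F_\theta(A_\theta z_i)=\theta(\pi w_i,\psi w_i)$. Thus any map that agrees with $F_\theta$ at the points $A_\theta z_i$ produces the record when pulled back by $A_\theta$. Also,
$$|A_\theta0|=\theta/\mu,\qquad|A_\theta x^+|>\theta/(2\mu).\tag{14}$$

*Case (B).* Take the radius $r$ for $M=1/\mu$ and $L=1$, and fix $\theta<\mu r$. For $k\ge\max\{2,1/(\mu\theta)\}$, the pullback of $F_\theta$ satisfies (C) in the norm $\|h\|=\theta|(\pi h,\psi h)|$. Then (14) contradicts (B).

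*Case (A).* We combine infinitely many records into one map. Put $\gamma_n=2^{-n}/(4N^2)$. For $n=1,2,\dots$, take a violating record with a value $k=k(n)$ specified below. Choose $\theta_n$ with $\log\theta_n\in[-n-1,-n]$ so that the set
$$\Theta_n=\{\log|\theta_n(y_i-y_*)|\}_i$$
has distance greater than $\gamma_l$ from $\Theta_l$ for every $l<n$. This is possible because the excluded values of $\log\theta_n$ have measure at most $\sum_l2N^2\gamma_l\le1/2$.

Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Using the map $W$ of the $n$th record, define
$$\chi_n(y)=1-\prod_{\vartheta\in\Theta_n}\Big(1-\chi\Big(\frac{\log|y|-\vartheta}{\gamma_n}\Big)\Big),\qquad W_n(y)=\chi_n(y)\,\theta_nW(y/\theta_n).$$
For $j\le n$ we have $|D^j\chi_n(y)|\le C_n|y|^{-j}$, with $C_n$ independent of the record. If $k\ge2n$, Taylor's formula gives $|D^jW(y)|\le|y|^n/k$ for $j\le n$ and $|y|\le k$. Hence, for large $k$, the $C^n$ norm of $W_n$ on $|y|\le n$ is at most $C_n'/k$, where $C_n'$ is independent of the record and of $\theta_n$. Choose $k(n)$ so that this bound is at most $2^{-n}$.

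The map
$$F(y,y')=\mu(y,y')+\sum_nW_n(y)$$
is then $C^\infty$, with $F(0)=0$ and $F'(0)=\mu I$. At the transformed nodes of the $n$th record, $\chi_n=1$ and all other $\chi_l$ vanish. By (6), the step from $A_{\theta_n}0$ ends at $A_{\theta_n}x^+$. Since $\theta_n\to0$, (14) contradicts (A). □

The next lemma shows that the first $m$ values need not reveal anything about $\mu$.

**Lemma 5.** *For any method that always requests at least $m$ values, there is a record of length $m$ with $w_1,\dots,w_m$ linearly independent that has models of every type. Their deviations can be made arbitrarily small, uniformly on $\mathbb R^\nu$, together with any prescribed number of derivatives.*

**Proof.** We build records of length $j=0,\dots,m$ with these properties, keeping $z_1,\dots,z_j$ in $X_j=\operatorname{span}(w_1,\dots,w_j)$. For $j=0$, take $E=0$. A model remains a model when $\pi$ is changed off $X_j$. Let $z$ be the next node.

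Suppose that $z\in X_j$. Answer with any $w\notin X_j$. Given a model, use Lemma 3 to make $\pi z$ differ from $y_*,y_1,\dots,y_j$. Then redefine $\pi$ off $X_j$ so that $\pi w=g(\pi z)$.

Suppose that $z\notin X_j$. Answer with $w=2z+u$, where $u\in X_j$ differs from every $w_i-2z_i$, $i\le j$. Given a model, use Lemma 3 to make $-\pi u$ differ from $2y_*$ and from every $\pi(2z_i-w_i)$. These are the values of $y\mapsto2y-g(y)$ at $y_*$ and at the points $y_i$. This map is a bijection when $\sup|E'|<1$. Hence the solution of $2y-g(y)=-\pi u$ differs from $y_*,y_1,\dots,y_j$. Redefine $\pi$ off $X_j$ so that $\pi z=y$. Then $\pi w=g(y)$.

In both cases, $w$ was chosen independently of the model. □

**Theorem 3.** *Let $m\ge2$.*

*(i) Method (5) has properties (A) and (B), with $N=2m+1$.*

*(ii) No $N$-value method with $N\le2m$ has property (A) or property (B).*

*(iii) No method with fixed coefficients has property (A) or property (B), whatever $N$ is.*

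**Proof.** Part (i) follows from (6) and Theorem 2. For (ii), suppose that (A) or (B) holds. By adding unused nodes, we may assume that the method always requests exactly $2m$ values. Let $k$ be given by Lemma 4 for the type $(m-1,1)$, and $k_n$ for the type $(1,1/n)$.

*Step 1: the inductive statement.* Take the record of Lemma 5, and define a linear functional $\varphi$ by $\varphi w_i=1$ for $i\le m$. Call a sequence of smooth maps *bounded* if each derivative, including that of order zero, is bounded on each compact set uniformly in $n$.

For $j=m,\dots,2m$ we construct records $D_n$ of length $j$ that extend the record of Lemma 5. The index $n$ runs through an infinite set, which we thin out as needed. We require three properties.

**(a)** $D_n$ has a $k_n$-fine model $(\varphi_n,f_n)$ of type $(1,1/n)$ whose deviation has $C^n(\mathbb R)$ norm below $1/n$.

This implies that $(f_n)$ is bounded. It also gives $\varphi_n(w_i-z_i/n)\to1$ for $i\le m$, so that $\varphi_n\to\varphi$.

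**(b)** $D_n$ has a model $(\pi,g_n)$ of type $(m-1,1)$, with $\pi$ independent of $n$. The sequence $(g_n)$ is bounded, its deviations satisfy $\sup_n\|E_n\|_k<1/k$, and $(\pi,\varphi):X\to\mathbb R^m$ is an isomorphism.

**(c)** The nodes are settled and $\pi$ is transversal, in the following sense.

The nodes are *settled* if two conditions hold. First, for each $i$, the $i$th node either converges or tends to infinity with a limiting direction. Second, each *cluster*, meaning the nodes with a common finite limit, lies in a translate of a hyperplane $Y_n$, and $Y_n$ converges to a hyperplane $Y$.

The map $\pi$ is *transversal* if it separates the finite limits, sends none of them to $-\mathbf e$, is injective on each limiting hyperplane, and annihilates no limiting direction. Transversal maps form an open dense set.

For $j=m$ the nodes do not depend on $n$, and Lemmas 5 and 3 give (a)–(c).

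*Step 2: $\pi$ can be moved by an amount independent of $n$.* Assume (a)–(c). We claim that $\pi$ has a neighbourhood $V$ with the following property. If $\pi'\in V$ is injective on the nodes of every $D_n$, then (b) holds with $\pi'$ and suitable maps $g_n'$, after finitely many $n$ are discarded.

For large $n$, define $F_n:X\to X$ by
$$\pi F_n=g_n\circ\pi,\qquad\varphi_nF_n=f_n\circ\varphi_n.\tag{15}$$
This sequence is bounded, and $F_n$ takes the recorded values at the nodes of $D_n$. Put
$$S_n=\pi'F_n-g_n\circ\pi'=(\pi'-\pi)F_n+(g_n\circ\pi-g_n\circ\pi').$$
On compact sets, every derivative of $S_n$ is $O(|\pi'-\pi|)$, uniformly in $n$.

For each finite limit $\bar z$, let $\iota_{n,\bar z}$ be the inverse of the restriction of $\pi'$ to the translate of $Y_n$ that contains the cluster. By transversality, these affine maps have bounded coefficients, uniformly for large $n$ and for $\pi'$ near $\pi$. Choose fixed cutoffs $\chi_{\bar z}$ equal to $1$ near $\pi\bar z$, with disjoint compact supports that avoid $-\mathbf e$. Set
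$$g_n'=g_n+\sum_{\bar z}\chi_{\bar z}\cdot(S_n\circ\iota_{n,\bar z}).$$
If $(z,w)$ is a recorded pair in a cluster, then $\iota_{n,\bar z}(\pi'z)=z$. Hence $g_n'(\pi'z)=\pi'w$ for large $n$.

The images under $\pi'$ of the remaining nodes are distinct and tend to infinity. Correct $g_n'$ at these points by bumps of radius at most $1$. On any fixed compact set, these corrections vanish for large $n$.

Thus $(g_n')$ is bounded, and $\|g_n'-g_n\|_k\le C|\pi'-\pi|$ for large $n$, with $C$ independent of $n$ and $\pi'$. This proves the claim.

*Step 3: the next value.* Let $j<2m$, and let $z^n$ be the node requested after $D_n$. Pass to a subsequence along which $z^n$ converges or tends to infinity with a limiting direction.

The first $m+1$ nodes are determined by the first $m$ values. They are therefore distinct and independent of $n$, so a cluster contains at most one of them. There are at most $m-1$ further nodes. Hence **every cluster has at most $m$ points** and lies in an affine hyperplane. This is the only use of the assumption $N\le2m$. Along a further subsequence, the enlarged system of nodes is settled.

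Choose $\pi'\in V$ that is transversal for the enlarged system and injective on its nodes for every $n$. The second requirement excludes only countably many proper subspaces. By Step 2, we may replace $(\pi,g_n)$ by $(\pi',g_n')$.

For each $n$, use Lemma 3 to perturb $(\varphi_n,f_n)$, preserving (a), so that $\varphi_nz^n$ differs from $-n$ and from the images of the earlier nodes. Answer with the unique vector $w^n$ such that
$$\pi w^n=g_n(\pi z^n),\qquad\varphi_nw^n=f_n(\varphi_nz^n).\tag{16}$$
Then (a)–(c) hold for $j+1$.

*Step 4: the contradiction.* For $j=2m$ the records are complete. Let $x_n^+$ be their outputs. By (a) and Lemma 4, $|\varphi_nx_n^+|\ge n/2$, so $|x_n^+|\to\infty$. Along a subsequence, $x_n^+/|x_n^+|$ converges to some $u$.

Choose $\pi'$ as in Step 2 with $\pi'u\ne0$. Then $|\pi'x_n^+|\to\infty$. But (b) and Lemma 4 give $|\pi'x_n^++\mathbf e|\le1/2$ for large $n$. This proves (ii).

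*Step 5: fixed coefficients.* After deleting repetitions, we may assume that the rows $(\alpha_{ji})_i$ are distinct. By (ii), we may assume that $N>2m$. Each difference of two nodes is one of finitely many fixed expressions $\sum_{i\le l}\beta_iw_i$ with $\beta_l\ne0$. We run the same construction up to $j=N$, arranging also that all values converge and that each such expression has a nonzero limit.

For $l\le m$, this follows from linear independence. For $l>m$, the node $z_l^n$ converges, by induction, to a point $\bar z$ that differs from the earlier limits. The values (16) are bounded, so they converge along a subsequence. Before answering, add to every $g_n$ a fixed small bump that equals a constant $\xi$ near $\pi\bar z$ and vanishes near $-\mathbf e$ and the images of the earlier limits. This preserves (b) and shifts $\lim w_l^n$ by $(\pi,\varphi)^{-1}(\xi,0)$. Only finitely many $\xi$ must be avoided.

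All clusters are now single points, so Step 3 applies for every $j<N$. Step 4 gives the contradiction. □

**Remark 2.** For $m=1$, Steffensen's method has (A) and (B) with two values. In one prescribed norm, Newton's method with forward differences of length $\|F(x)\|$ is quadratic with $m+1$ values [2]. The coordinatewise versions of the memoryless members of (3) use at most $m+2\le2m$ values, so Theorem 3 applies to them.

**Remark 3.** It matters that the method is not told $M$. Omit the first probe, take $R=1$ and prescribe $\rho\le1/2$. By (9), estimate (7) then holds with the extra term $2\rho K^{m+1}\varepsilon$. Hence $m+1$ values halve the error if $\rho$ may depend on $M$. Likewise, letting $\rho\to0$ along the iteration gives a nonstationary, locally superlinear method with $m+1$ values per step.

## 6. Examples

**Example 1.** Let $F(\xi,\zeta)=(\xi,\,2\zeta+\xi^2)$, which has a simple zero at the origin. For $\Phi=I+F$,
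$$\Phi^j(\xi,\zeta)=\big(2^j\xi,\ 3^j(\zeta-\xi^2)+4^j\xi^2\big).$$
Henrici's method returns $\sum_{j=0}^2\gamma_j\Phi^j(x)$, where $\sum\gamma_j=1$ and $\sum\gamma_jF(\Phi^j(x))=0$. In method (5), both probe polynomials divide $(\lambda-1)(\lambda-2)$, and $s=0$. Table 1 gives the resulting steps.

**Table 1.** One step from $(\xi,\zeta)$ with $\xi\ne0$. Here $t<c$ is the step of the second probe.

| Method | Next iterate |
|---|---|
| Newton | $(0,\ \xi^2/2)$ |
| Henrici | $\big(0,\ \xi^2(\xi^2-\zeta)/(2\zeta+7\xi^2)\big)$ |
| Method (5) | $(0,\ (1+t)\xi^2/2)$ |

Henrici's step is unbounded in every neighbourhood of the solution, because of the parabola $2\zeta+7\xi^2=0$.

**Example 2.** Let $F(\xi,\zeta)=(-\xi,\,2\zeta+\xi^2)$. When $\xi\ne0$ and the denominator below is nonzero, a probe gives
$$P_t(\lambda)=(\lambda+1)\Big(\lambda-2-\frac{2t\xi^2}{6\zeta+(1+t)\xi^2}\Big).$$
The eigenvalues of $F'$ are $-1$ and $2$ everywhere. Yet, for each fixed $t$, the second root of $P_t$ takes every real value except $2$ in every neighbourhood of the origin. Dividing by the constant term of a single probe polynomial is therefore unsafe, however small $t$ is.

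## 7. Conclusions

In dimension $m\ge2$, a deterministic derivative-free method without memory or prior bounds can have a convergence criterion of the form (B), valid in every norm. It can also be affine invariant with a superlinear step at all simple zeros of smooth maps. Either property costs exactly $2m+1$ values per step and requires node coefficients that depend on the computed values.

The results assume exact arithmetic, and the constant (10) grows exponentially with $m$. We make no claim about floating-point performance. It remains open whether polynomially many values allow constants that are polynomial in $m$, and whether the lower bound persists for randomized methods or for analytic maps.
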